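# Estimating the best attainable accuracy of an ultra-high-dimensional naïve Bayes classifier

Claude

*Autonomous unpublished manuscript*

A significance test shows that a naïve Bayes model carries some information about the class label, but not how much. We determine how precisely the Bayes error of such a model can be estimated from $n$ observations per class on $p$ binary predictors. If at most $s$ predictors have frequency within $1/(4s)$ of 0 or 1, and $\log n=O(p^{1/8})$, the minimax mean squared error is of order
$$\min\Big\{1,\ \frac{\sqrt p}{n}+\frac{s}{n\log(e+s^2/p)}\Big\}.$$
Every model meets this condition for some $s\le p$, and one estimator attains the rate for all $s$ at once. There is a phase transition at frequency $p^{-1/2}$. Above it, measuring the attainable accuracy costs no more than testing significance. Below it, the required sample size rises from $\sqrt p$ to $p/\log p$.

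**AMS 2000 subject classifications:** Primary 62H30; secondary 62C20.

**Keywords and phrases:** Adaptive Estimation, Bayes Error, Binary Predictor, Minimax Rate, Naïve Bayes, Total Variation Distance.

## 1. INTRODUCTION

The naïve Bayes (NB) rule is a standard tool for classifying documents. Each binary predictor records the presence of a keyword, and the number $p$ of keywords can far exceed the sample size. An, Wang and Guo [1] proposed an overall significance test for this model. Their theory requires every frequency to stay away from 0 and 1. They recommend discarding the keywords that violate this requirement, and they leave optimality open.

A rejection says only that the Bayes error $R$ is below $1/2$. Someone deciding whether to label more documents needs to know whether $R$ is 0.49 or 0.05. Cross-validation measures the fitted classifier, which noise accumulation can make useless even when $R$ is small [9]. Discarding rare keywords can also change the answer completely. Suppose that half of the keywords occur only in one class and half only in the other, each with probability $10/p$. Then every keyword is rare, yet $R<0.004$.

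Estimating $R$ is equivalent to estimating the total variation distance between two unknown product distributions. Canonne et al. [7] showed that detecting a distance $\epsilon$ takes of order $\max(\sqrt p/\epsilon^2,p^{3/4}/\epsilon)$ observations. For frequencies bounded away from 0 and 1, they noted that $O(\sqrt p/\epsilon^2)$ observations allow tolerant testing, because the distance is then comparable to a Euclidean norm. This comparison determines the distance only up to a constant factor. For unrestricted frequencies they proved a lower bound of order $p/\log p$. The best upper bound known to us for additive error $\epsilon$ is $O(p/\epsilon^2)$, obtained by learning both distributions [5]; the gap is recorded in [4]. Recent work [2, 3] approximates the distance when the parameters are known. For logistic regression with isotropic Gaussian predictors, where $R$ depends on a single quadratic functional, Kong and Valiant [13] obtained the squared error $\sqrt p/n$.

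This article gives the minimax rate throughout the range from bounded to unrestricted frequencies, including the logarithm inside the transition. The unrestricted endpoint closes the gap just described. An elbow of the same form occurs for the $\ell_1$ norm of an $s$-sparse Gaussian mean [8]. Here, however, no sparsity is assumed, and $R$ is not a sum over predictors.

Unbiased estimation of approximating polynomials, with lower bounds from moment matching, is due to [15, 6, 17]; see [12] for the $L_1$ distance on a finite alphabet. Global polynomials of degree about $\sqrt{n\log p}$ were used for binomial data in [16]. Our main new ingredient is an approximation whose error vanishes to second order at every irrelevant predictor. It allows $p$ estimated factors to be multiplied even when $n$ is only of order $\sqrt p$.

Section 2 constructs the estimator and states the theorems. Section 3 works out three examples, and Section 4 discusses the limitations. Proofs are deferred to the appendices.

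## 2. METHODOLOGY

### 2.1 Model and notation

For $k=0,1$ we observe $n_k$ independent vectors from $P_k=\bigotimes_{j=1}^p\mathrm{Bernoulli}(\alpha_{kj})$. The two samples are independent, and we condition on their sizes. Put $n=\min(n_0,n_1)$, and let $N_{kj}$ count the ones of predictor $j$ in class $k$. The target is
$$R=\frac12\sum_{X\in\{0,1\}^p}\min\{P_0(X),P_1(X)\}=\frac12-\frac14\|P_0-P_1\|_1 .$$
The null hypothesis of [1] is $R=1/2$.

Let $\bar\alpha_j=(\alpha_{0j}+\alpha_{1j})/2$. For $s\ge1$, call predictor $j$ *$s$-rare* if $\min(\bar\alpha_j,1-\bar\alpha_j)<1/(4s)$. Define
$$\Theta(s)=\{\alpha:\text{at most } s \text{ predictors are } s\text{-rare}\},$$
$$\Theta_0(s)=\{\alpha:\ 1/(4s)\le\alpha_{kj}\le1-1/(4s)\text{ for all }k,j\}.$$
Both classes increase with $s$, we have $\Theta_0(s)\subset\Theta(s)$, and $\Theta(p)$ contains every model. Set
$$r^2(s)=\min\Big\{1,\ \frac{\sqrt p}{n}+\frac{s}{n\log(e+s^2/p)}\Big\}.$$
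We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$.

### 2.2 New estimator

For real $t$ let $z=1/2+\mathrm it$ and $\tau=1+|t|$. With $0^z=0$, define
$$g_t(x,y)=x^zy^{\bar z}-zx-\bar zy,$$
$$h_t(x,y)=1+g_t(x,y)+g_t(1-x,1-y)=x^zy^{\bar z}+(1-x)^z(1-y)^{\bar z}.$$
The characteristic function of the Cauchy law gives $\min(u,v)=(2/\pi)\int u^zv^{\bar z}(1+4t^2)^{-1}dt$. Summing over $\{0,1\}^p$ expresses $R$ through the classical Hellinger transform [14]:
$$R=\frac1\pi\int_{-\infty}^\infty\prod_{j=1}^ph_t(\alpha_{0j},\alpha_{1j})\frac{dt}{1+4t^2}.\tag{1}$$

We approximate $h_t$ by a polynomial. Write $x=\sin^2\varphi$ and $y=\sin^2\psi$ with $\varphi,\psi\in[0,\pi/2]$. Polynomials in $x$ of degree at most $K$ are exactly the even, $\pi$-periodic trigonometric polynomials in $\varphi$ with frequencies at most $2K$. Fix a real even Schwartz function $\Phi$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For an integer $K\ge1$ put
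$$\Phi_K(w)=K\Phi(Kw),\qquad F(\varphi)=|\sin\varphi|^{2z},\qquad G=F*\Phi_K .$$
Then $G(\varphi)=\gamma(x)$ for a polynomial $\gamma$ of degree at most $K$. Let $\bar\gamma$ have the conjugate coefficients.

Replacing $x^zy^{\bar z}$ by $\gamma(x)\bar\gamma(y)$ would leave a bias at each irrelevant predictor, so we correct it near the diagonal $x=y$. Define
$$\kappa(w)=\Big(\frac{\sin Kw}{K\sin w}\Big)^2,\qquad J(x,y)=1-\{1-\kappa(\varphi-\psi)\}\{1-\kappa(\varphi+\psi)\},$$
$$a_0(x)=\gamma(x)\bar\gamma(x)-x,\qquad a_1(x)=\gamma(x)\bar\gamma'(x)-\bar z,$$
$$\tilde g_t(x,y)=\gamma(x)\bar\gamma(y)-zx-\bar zy-\{a_0(x)+a_1(x)(y-x)\}J(x,y).$$
The function $J$ is even and $\pi$-periodic in each angle, with frequencies at most $4K$. Hence
$$q_t(x,y)=1+\tilde g_t(x,y)+\tilde g_t(1-x,1-y)$$
is a polynomial of degree at most $4K$ in each variable. If $4K\le n$, replace each monomial $x^uy^v$ by the ratio of falling factorials $(N_{0j})_u(N_{1j})_v/\{(n_0)_u(n_1)_v\}$. This gives an unbiased estimator $\hat q_{tj}$ of $q_t(\alpha_{0j},\alpha_{1j})$.

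Let $s_l=2^l\sqrt p$ for $0\le l\le l_*$, where $l_*$ is the first index with $s_l\ge p$. For small constants $c_1,\theta>0$, put $K_l=\lceil\{n(1+c_1l)\}^{1/2}\rceil$ and $T_l=\theta K_l/\sqrt{s_l}$. Using $K=K_l$, define
$$\hat R_l=\frac1\pi\,\mathrm{Re}\int_{\tau\le T_l}\prod_{j=1}^p\hat q_{tj}\,\frac{dt}{1+4t^2}.$$
If $4K_l>n$ or $T_l<1$, set $\hat R_l=0$.

### 2.3 Mean-variance analysis

**Theorem 2.1.** *There are universal constants $c_1,\theta,C_1>0$ such that, for all $n,p,l$ and all $\alpha\in\Theta(s_l)$,*
$$|E\hat R_l-R|\le b_l:=C_1\Big\{\frac{s_l}{n(l+1)}\Big\}^{1/2},\qquad \mathrm{var}(\hat R_l)\lesssim\frac{2^{-l/2}\sqrt p+2^{l/2}\log^2n}{n}.$$

Appendix A contains the proof. Under the condition
$$\log n\le10\,p^{1/8},\tag{2}$$
the variance bounds sum over $l$ to $O(\sqrt p/n)$. This is why $l$ can be chosen from the data at no cost in rate. Any other constant could replace 10.

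### 2.4 Adaptive estimator and optimality

We use Lepski's method in the form given in [10]. Let $I_l=[\hat R_l-2b_l,\hat R_l+2b_l]$, and let $\hat l$ be the smallest $l$ for which $I_l\cap\dots\cap I_{l_*}$ is nonempty. Define $\hat R$ as the midpoint of this intersection, truncated to $[0,1/2]$.

**Theorem 2.2.** *Under (2), simultaneously for all $1\le s\le p$,*
$$\sup_{\alpha\in\Theta(s)}E(\hat R-R)^2\lesssim r^2(s).$$

This is proved in Appendix B. The next result, proved in Appendix C, shows that the rate cannot be improved, even on the smaller class and with $s$ known.

**Theorem 2.3.** *There is a universal $c>0$ with the following property. For all $n_0=n_1=n$ and $1\le s\le p$, there is $R_*\in[0.49,0.5]$ such that every test of*
$$R\ge R_*\quad\text{against}\quad R\le R_*-c\,r(s)$$
*over $\Theta_0(s)$ has maximal type I and type II error probabilities summing to at least $1/2$. Consequently, under (2),*
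$$\inf_{\tilde R}\sup_{\Theta_0(s)}E(\tilde R-R)^2\ \asymp\ \inf_{\tilde R}\sup_{\Theta(s)}E(\tilde R-R)^2\ \asymp\ r^2(s).\tag{3}$$

**Remark 1.** For unequal samples the lower bound holds with $\max(n_0,n_1)$ in place of $n$, so (3) persists when the sizes are comparable. For class weights $w_0+w_1=1$, the Bayes error is given by (1) with the extra factor $2w_0^zw_1^{\bar z}$. This factor has modulus at most 1, so Theorems 2.1 and 2.2 carry over with the same proofs.

## 3. EXAMPLES

Throughout this section $n_0=n_1=n$ and (2) holds.

**Example 1.** Suppose all $\alpha_{kj}$ lie in $[\alpha_{\min},1-\alpha_{\min}]$, where $0\le\alpha_{\min}\le1/4$. Then (3) applies with $s=\min\{p,1/(4\alpha_{\min})\}$ and gives Table 1.

*Table 1. Order of the sample size that is necessary and sufficient for a small root mean squared error $\epsilon$*

| Smallest frequency | Sample size |
|---|---|
| $\alpha_{\min}\ge p^{-1/2}$ | $\sqrt p/\epsilon^2$ |
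| $p^{-1}\le\alpha_{\min}\le p^{-1/2}$ | $1/[\epsilon^2\alpha_{\min}\log\{e+1/(p\alpha_{\min}^2)\}]$ |
| $0\le\alpha_{\min}\le p^{-1}$ | $p/(\epsilon^2\log p)$ |

Merely distinguishing $R=1/2$ from $R\le1/2-\epsilon$ requires of order $\sqrt p/\epsilon^2$ observations; see [7] or the first step of Appendix C. In the first row, therefore, estimation is no harder than the significance test. In particular, for fixed $\alpha_{\min}>0$, uniformly consistent estimation is possible exactly when $p/n^2\to0$.

**Example 2.** In the spirit of Zipf's law, suppose that $j^{-\beta}/4\le\alpha_{kj}\le1-j^{-\beta}/4$ for a fixed $\beta>0$. Up to truncation at 1 and constants depending on $\beta$, the minimax risk is
$$\frac{\sqrt p}{n}\quad(\beta\le1/2),\qquad\qquad\frac{p^{\min(\beta,1)}}{n\log p}\quad(\beta>1/2).$$
Indeed, this class lies between $\Theta_0(1)$ and $\Theta(p^{\min(\beta,1)})$. It also contains a copy of $\Theta_0(p_1^{\min(\beta,1)})$ on the last $p_1=\lceil p/2\rceil$ predictors, with all other frequencies set to $1/2$.

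**Example 3.** To certify a prescribed accuracy over $\Theta(s)$, reject $H_0:R\ge R_0$ when $\hat R\le R_0-Cr(s)$. The choice $s=p$ is always valid. By Theorem 2.2, for a large universal $C$ the size is at most 0.05, and the power is at least 0.95 whenever $R\le R_0-2Cr(s)$.

This separation has the optimal order for every fixed $R_0\in(0,0.49]$ and $2\le s\le p-2$. To see this, apply Theorem 2.3 to $p-2$ predictors and append two more, with class frequencies $(0,u)$ and $(u,0)$. The resulting models lie in $\Theta(s)$, and their Bayes errors are multiplied by $1-u$. Now take $1-u=R_0/R_*$.

## 4. DISCUSSION

The frequency condition in [1] reflects a real limit on what can be learned about accuracy, but the limit is reached only at frequencies of order $p^{-1/2}$. Rarer keywords can be kept, at the price given by (3).

The results concern rates. The constants are not optimized, and the estimator has not been studied numerically. Condition (2) excludes sample sizes that are exponential in a power of $p$, and we do not know whether it is needed. Conditional independence is essential to (1). Dependent predictors and more than two classes remain to be treated.

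## APPENDIX A. PROOF OF THEOREM 2.1.

We begin with three lemmas, whose constants depend only on $\Phi$. Put $\lambda=\tau/K$ and assume $\lambda\le1/16$. For $\varphi\in[0,\pi/2]$ define
$$\varepsilon(\varphi)=\begin{cases}\varphi+1/K,&\varphi<4\lambda,\\ K^{-1}(K\varphi)^{-4},&\varphi\ge4\lambda.\end{cases}$$
Since $1/K\le\lambda$ and $\varepsilon(\varphi)\le1/K+\varphi\,I(\tau>K\varphi/4)$, we have
$$\varepsilon(\varphi)\lesssim\lambda,\qquad\varphi\,\varepsilon(\varphi)\lesssim\lambda^2,\qquad\int\varepsilon(\varphi)\tau^{-2}dt\lesssim1/K.\tag{4}$$

**Lemma A.1.** *Let $U=G-F$ and $d\in\{0,1,2\}$. On $[0,\pi/2]$ we have $|G^{(d)}(\varphi)|\lesssim K^d(\varphi+1/K)$ and $|U(\varphi)|\lesssim\varepsilon(\varphi)$. If $\varphi\ge4\lambda$, then also $|U^{(d)}(\varphi)|\lesssim K^d\varepsilon(\varphi)$.*

*Proof.* The bound on $G^{(d)}=F*\Phi_K^{(d)}$ follows from $|F(w)|\le|w|$. It also gives the bound on $U$ for $\varphi<4\lambda$.

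Now fix $\varphi\ge4\lambda$. Put $\omega=2t\cot\varphi$ and $\varrho=\varphi/(2\sqrt\tau)$. Then $|\omega|\le K/2$ and $K\varrho\ge\sqrt{K\varphi}$. On the complex disc $|w|\le\varrho$, the number $\sin(\varphi+w)$ has positive real part and modulus of order $\varphi$. Since $(\log\sin)''=-\sin^{-2}$,
$$|t|\,|\log\sin(\varphi+w)-\log\sin\varphi-w\cot\varphi|\lesssim\tau\varrho^2/\varphi^2\lesssim1 .$$
Thus $F(\varphi+w)e^{-\mathrm i\omega w}$ extends analytically to the disc and is $O(\varphi)$ there. Let $Q$ be its Taylor polynomial of degree 9, and put $\Psi(w)=F(\varphi+w)-e^{\mathrm i\omega w}Q(w)$. Then
$$|\Psi(w)|\lesssim\varphi(|w|/\varrho)^{10}\quad\text{for all real }w.$$
For $|w|\le\varrho/2$ this follows from Cauchy's estimates. For larger $|w|$, use those estimates for the coefficients of $Q$, together with $|F(\varphi+w)|\le\varphi+|w|$.

The Fourier transform of $\Phi_K$ equals 1 near $\omega$, so convolution with $\Phi_K$ fixes $e^{\mathrm i\omega w}Q(w)$. Also $\Psi^{(d)}(0)=0$. Therefore
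$$|U^{(d)}(\varphi)|=|(\Psi*\Phi_K^{(d)})(0)|\lesssim\varphi K^d(K\varrho)^{-10}\le K^{d-1}(K\varphi)^{-4}.\qquad\square$$

**Lemma A.2.** *Let $\mathcal E=\tilde g_t-g_t$ and $\Delta=\psi-\varphi$.*

*(i) For all $\varphi,\psi$, we have $|\mathcal E|\lesssim\lambda^2+|\Delta|\{\varepsilon(\varphi)+\varepsilon(\psi)\}$.*

*(ii) If $\varphi,\psi\ge\rho\ge4\lambda$, then $|\mathcal E|\lesssim\Delta^2/(K\rho)^2$.*

*Proof.* Write $\mathcal E=\mathcal E_0-\{a_0+a_1(y-x)\}J$, where
$$\mathcal E_0=U(\varphi)\overline{G(\psi)}+F(\varphi)\overline{U(\psi)}.$$
Note that $a_0$ is the value of $\mathcal E_0$ at $\psi=\varphi$. We claim that
$$|a_1|\lesssim\tau\quad(\varphi<4\lambda),\qquad|a_1|\lesssim(K\varphi)^{-3}\quad(\varphi\ge4\lambda).\tag{5}$$
Lemma A.1 gives $|G'(\varphi)|\lesssim K\varphi$; for $\varphi<1/K$ use $G'(0)=0$ and the bound on $G''$. For $\varphi<4\lambda$, it follows that $|\gamma'(x)|=|G'(\varphi)|/\sin2\varphi\lesssim K$, while $|\gamma(x)|\lesssim\lambda$. This proves the first claim. For the second, use
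$$a_1=G(\varphi)\overline{U'(\varphi)}/\sin2\varphi+U(\varphi)\,\bar z\,x^{\bar z-1}.$$
The last term is $O\{(K\varphi)^{-4}\}$, and so is the first when $\varphi\le\pi/4$. When $\varphi>\pi/4$, symmetry gives $U'(\pi/2)=0$, so $|U'(\varphi)|\lesssim(\pi/2-\varphi)K^{-3}$. This proves (5).

(i) By Lemma A.1 and (4), $\mathcal E_0$ obeys the stated bound and $|a_0|\lesssim\lambda^2$. Because $|\sin(\varphi+\psi)|\ge|\sin\Delta|$, we have $0\le J\lesssim(1+K|\Delta|)^{-2}$. Moreover $|y-x|\le|\Delta|(2\varphi+|\Delta|)$. Hence, by (5),
$$|a_1(y-x)J|\lesssim|a_1|(\varphi/K+K^{-2})\lesssim\lambda^2 .$$

(ii) Put $|f|_*=\sum_{d=0}^2K^{-d}|\partial_\psi^df|$, so that $|f_1f_2|_*\le2|f_1|_*|f_2|_*$. Lemma A.1 gives
$$|\mathcal E_0|_*\lesssim K^{-2}(K\rho)^{-3}(1+K|\Delta|),\qquad|a_0|\lesssim K^{-2}(K\rho)^{-3}.$$
Direct differentiation gives $|y-x|_*\lesssim K^{-2}(K\varphi)(1+K|\Delta|)^2$. Bernstein's inequality for trigonometric polynomials gives $|J|_*\lesssim1$. Together with (5),
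$$|\mathcal E|_*\lesssim K^{-2}(K\rho)^{-2}(1+K|\Delta|)^2 .$$
This proves (ii) when $K|\Delta|\ge1$. At $\psi=\varphi$ we have $J=1$ and $\partial_\psi J=0$, so the definitions of $a_0$ and $a_1$ give $\mathcal E=\partial_\psi\mathcal E=0$ there. When $K|\Delta|<1$, the last display bounds $\partial_\psi^2\mathcal E$ by $O\{(K\rho)^{-2}\}$ between $\varphi$ and $\psi$. Taylor's formula finishes the proof. $\square$

The next lemma is a local, mean-square counterpart of the bound on Bernstein coefficients in [16].

**Lemma A.3.** *Let $W(x,y)$ be a polynomial of degree at most $4K\le n$ in each variable. Let $\hat W$ be its unbiased estimator for a predictor with true angles $\varphi,\psi$. Suppose that, as a function of the angles,*
$$|W(\varphi',\psi')|\le\Lambda(1+K|\varphi'-\varphi|+K|\psi'-\psi|)^2\quad\text{on }[0,\pi/2]^2 .$$
*Then $E|\hat W|^2\lesssim\Lambda^2\exp(C_0K^2/n)$ for a universal $C_0$.*

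*Proof.* Folding $\mathbb R$ onto $[0,\pi/2]$ preserves $W$ and does not increase distances, so the hypothesis holds on $\mathbb R^2$. Convolution with $\Phi_{8K}$ in both arguments fixes $W$. By the Paley–Wiener theorem, $|\Phi(w)|\lesssim e^{2|\mathrm{Im}\,w|}(1+|w|)^{-4}$. Hence
$$|W(\varphi+w,\psi+w')|\lesssim\Lambda e^{18K(|w|+|w'|)}\quad\text{for complex }w,w'.$$

Let $\sigma^2=x(1-x)$ and $\sigma'^2=y(1-y)$. We claim that, for every complex $\zeta$, the equation $\sin^2(\varphi+w)=x+\sigma\zeta$ has a root with $|w|\le3|\zeta|$. If $\sigma=0$, take $w=0$. Otherwise rewrite the equation as $\sin w\,\sin(2\varphi+w)=\sigma\zeta$. Using the symmetries $w\mapsto-2\varphi-w$ and $w\mapsto w+\pi$, choose a root with
$$|\sin w|\le A:=|\sin(2\varphi+w)|,\qquad|\mathrm{Re}\,w|\le\pi/2 .$$
If $A\le1$, expanding $2\sigma=\sin\{(2\varphi+w)-w\}$ gives $\sigma\le\sqrt2A$. This is also true if $A>1$. Thus $|w|\le(\pi/2)|\sin w|\le3|\zeta|$, as claimed.

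Consequently, in the original variables,
$$W(x+\sigma\zeta,y+\sigma'\zeta')=\sum_{u,v}c_{uv}\zeta^u\zeta'^v$$
is $O(\Lambda e^{54K(|\zeta|+|\zeta'|)})$. Cauchy's estimates with radii $u/K$ and $v/K$ give $|c_{uv}|\lesssim\Lambda(CK/u)^u(CK/v)^v$, where a factor with exponent zero equals 1.

Let $S_u$ and $S_v'$ be the elementary symmetric polynomials in the standardized observations of the two classes. Their products form an orthogonal basis for functions of the two counts, with squared norms $\binom{n_0}u\binom{n_1}v$. A class with zero variance contributes only the index 0. The likelihood ratio of $(x+\sigma\zeta,y+\sigma'\zeta')$ to $(x,y)$ is $\sum\zeta^u\zeta'^vS_uS_v'$, so unbiasedness gives $c_{uv}=E(\hat WS_uS_v')$. By Parseval's identity and $\binom nu\ge(n/u)^u$,
$$E|\hat W|^2=\sum_{u,v\le4K}\frac{|c_{uv}|^2}{\binom{n_0}u\binom{n_1}v}\lesssim\Lambda^2\Big\{\sum_{u\ge0}\frac{(C^2K^2/n)^u}{u!}\Big\}^2.\qquad\square$$

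We now prove the theorem, dropping the index $l$ from $s,K,T$. Since $K^2\le4n(1+c_1l)$, we can fix $c_1$ so that $\exp(C_0K^2/n)\lesssim2^{l/2}$. Then $K^2\asymp n(l+1)$. We take $\theta\le1/16$ and fix it in the third step. The constants in the first two steps do not depend on it.

If $4K>n$, then $n\lesssim l+1$ and $s/\{n(l+1)\}\gtrsim1$. If $T<1$, then $\sqrt s/K>\theta$. In both cases $\hat R_l=0$ satisfies the theorem for large $C_1$. Assume now that neither case occurs.

Fix $t$ with $\tau\le T$, so that $\lambda\le\theta/\sqrt s$. Let $\varphi_j,\psi_j,\Delta_j,h_j,q_j$ be the true values for predictor $j$, and put
$$\delta_j=|q_j-h_j|,\qquad D^2=\sum_j\Delta_j^2,\qquad S=\sum_j(1-|h_j|).$$
Since $|h_j|\le\cos\Delta_j$, we have $S\ge0.4D^2$.

**First step.** We bound the total approximation error. Let $\rho=1/(4\sqrt s)\ge4\lambda$. Let $\mathcal B$ be the set of $j$ for which one of the four angles $\varphi_j,\psi_j,\pi/2-\varphi_j,\pi/2-\psi_j$ is below $\rho$.

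Suppose that $j\in\mathcal B$ is not $s$-rare and, say, $\varphi_j<\rho$. Then $\bar\alpha_j\ge1/(4s)$ forces $\psi_j\ge2\rho$, so $|\Delta_j|\ge\rho$. The other cases are symmetric. Therefore
$$|\mathcal B|\le s+D^2/\rho^2\le16s(1+D^2),\qquad\sum_{j\in\mathcal B}|\Delta_j|\le4\sqrt s\,(1+D^2).\tag{6}$$
Let $\varepsilon_j$ be the sum of $\varepsilon$ over the four angles. Apply Lemma A.2(i) on $\mathcal B$ and Lemma A.2(ii) elsewhere. Using (4) and (6),
$$\sum_j\delta_j\lesssim s\lambda^2(1+D^2)+\sum_{j\in\mathcal B}|\Delta_j|\varepsilon_j\lesssim\theta(1+S).\tag{7}$$
Lemma A.2(i) also gives $\delta_j\lesssim\theta$ for every $j$.

**Second step.** We bound $V_j=E|\hat q_{tj}-q_j|^2$. Let $f(\varphi)=((\sin\varphi)^{2z},(\cos\varphi)^{2z})\in\mathbb C^2$. This is a unit vector, its derivative is orthogonal to it and has norm at most $2\tau$, and $h_t=\langle f(\varphi),f(\psi)\rangle$. Put
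$$m=(1-|h_t|^2)^{1/2}=|\det(f(\varphi),f(\psi))| .$$
Then $m$ is $2\tau$-Lipschitz in each angle, and both partial derivatives of $h_t$ have modulus at most $2\tau m$.

Let $m_j$ be the true value of $m$, and let $u=|\varphi'-\varphi_j|+|\psi'-\psi_j|$. Integrating the derivative bound gives
$$|h_t(\varphi',\psi')-h_j|\le2\tau u(m_j+2\tau u).$$
By Lemma A.2(i), $|q_t-h_t|\lesssim\lambda^2+\lambda(|\Delta_j|+u)$ at $(\varphi',\psi')$. Also $|\Delta_j|\lesssim|\sin\Delta_j|\le m_j$. Hence
$$|q_t(\varphi',\psi')-h_j|\lesssim(\lambda m_j+\lambda^2)(1+Ku)^2 .$$
Lemma A.3, applied to $W=q_t-h_j$, yields $V_j\lesssim2^{l/2}\{\lambda^2(1-|h_j|)+\lambda^4\}$. Since $s\ge2^l$ and $p/s^2=4^{-l}$,
$$\sum_jV_j\lesssim2^{l/2}(\lambda^2S+p\lambda^4)\le\theta^2(1+S).\tag{8}$$

**Third step.** Fix $\theta$ so small that every $\delta_j\le1$ and $3\sum\delta_j+\sum V_j\le(1+S)/2$. Telescoping and the inequality $u\le e^{u-1}$ give
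$$\Big|\prod_jq_j-\prod_jh_j\Big|\le\sum_j\delta_j\prod_{i\ne j}(|h_i|+\delta_i)\lesssim e^{-S/2}\sum_j\delta_j\le e^{-D^2/5}\sum_j\delta_j .$$
Neither $\mathcal B$ nor the $\Delta_j$ depend on $t$. Integrate the first bound in (7) against $\tau^{-2}dt$, using (4) and (6). The part of (1) with $\tau>T$ is $O(1/T)$. Thus
$$|E\hat R_l-R|\lesssim e^{-D^2/5}(1+D^2)\Big(\frac{sT}{K^2}+\frac{\sqrt s}K\Big)+\frac1T\lesssim\frac{\sqrt s}{K},$$
which is the bias bound.

For the variance, note that $|q_i|^2\le|h_i|+3\delta_i$. By independence across predictors and (8),
$$\begin{aligned}E\Big|\prod_j\hat q_{tj}-\prod_jq_j\Big|^2&=\prod_j(|q_j|^2+V_j)-\prod_j|q_j|^2\le\sum_jV_j\prod_{i\ne j}(|q_i|^2+V_i)\\&\lesssim e^{-S/2}\sum_jV_j\lesssim2^{l/2}(\lambda^2+p\lambda^4).\end{aligned}$$
Minkowski's integral inequality and $T\le n$ now give
$$\mathrm{var}^{1/2}(\hat R_l)\lesssim2^{l/4}\Big(\frac{\log T}K+\frac{\sqrt p\,T}{K^2}\Big)\lesssim\frac{2^{l/4}}{\sqrt n}\big(\log n+\sqrt{p/s}\big).$$
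Since $p/s=2^{-l}\sqrt p$, the variance bound follows. $\square$

## APPENDIX B. PROOF OF THEOREM 2.2.

Let $l_0$ be the first index with $s_{l_0}\ge s$. Theorem 2.1 applies to every $l\ge l_0$, and $b_l\le b_{l+1}\le\sqrt2\,b_l$. Put $\xi=\max_{l\ge l_0}|\hat R_l-E\hat R_l|$.

If $\xi\le b_{l_*}$, let $l$ be the first index at or above $l_0$ with $b_l\ge\xi$. Then $R$ belongs to $I_l,\dots,I_{l_*}$, so $\hat l\le l$. Hence $|\hat R-R|\le4b_l\le4\max(b_{l_0},\sqrt2\,\xi)$. If $\xi>b_{l_*}$, the selected midpoint still lies in $I_{l_*}$, so $|\hat R-R|\le3b_{l_*}+\xi\le4\xi$. Since $2^{l_*}\le2\sqrt p$,
$$E(\hat R-R)^2\lesssim b_{l_0}^2+\sum_{l\ge l_0}\mathrm{var}(\hat R_l)\lesssim b_{l_0}^2+\frac{\sqrt p+p^{1/4}\log^2n}{n}.$$
The last term is $O(\sqrt p/n)$ by (2), and so is $b_0^2$. If $l_0>0$, then $s_{l_0}\le2s$ and $\log(e+s^2/p)\lesssim l_0+1$, so $b_{l_0}^2\lesssim s/\{n\log(e+s^2/p)\}$. Finally, the loss never exceeds $1/4$. $\square$

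## APPENDIX C. PROOF OF THEOREM 2.3.

We construct two priors on $\Theta_0(s)$, each giving probability at least 0.9 to its own hypothesis. The resulting laws of the data will have total variation distance at most 0.1, which proves the testing claim. Thresholding an estimator at $R_*-c\,r(s)/2$ then gives the lower bound in (3), and Theorem 2.2 gives the upper bound. Let $C_*$ be a large universal constant.

**First step.** Suppose $s\le C_*\sqrt p$. We use the standard random-sign prior [11, 7]. Take $R_*=1/2$ and $\alpha_{0j}=1/2$. Under the null, $\alpha_{1j}=1/2$. Under the alternative, $\alpha_{1j}=1/2+a\omega_j$, where the $\omega_j$ are independent uniform signs and $a=\frac18\min(p^{-1/2},n^{-1/2}p^{-1/4})$. The chi-square divergence between the data laws is
$$E_{\omega,\omega'}\prod_j(1+4a^2\omega_j\omega_j')^n-1\le\cosh^p(4na^2)-1\le e^{8pn^2a^4}-1<0.01 .$$

Put $u=p^{-1/2}$. The function $\sin\{u\sum_j\omega_j(2X_j-1)\}$ has mean 0 under $P_0$. Under an alternative $P_1$, its mean is $\mathrm{Im}(\cos u+2\mathrm ia\sin u)^p$. This power has modulus at least $1/2$, and its argument $p\arctan(2a\tan u)$ lies in $[a\sqrt p,0.4]$. Hence $\|P_0-P_1\|_1\ge a\sqrt p/4\gtrsim r(s)$, which settles this case.

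**Second step.** From now on $s>C_*\sqrt p$. Put $L=\log(e+s^2/p)$. Since $s\ge C_*$ and $L\le\log(e+s)$, we can make $L^2/s$ as small as needed. We may assume $n\ge s/L$. Otherwise, raising $n$ to $\lceil s/L\rceil$ only makes testing easier and keeps $r(s)$ of order 1. Thus $r^2(s)\asymp s/(nL)$. Define
$$x_0=\frac1s,\quad x_1=x_0+\frac Ln,\quad M=\Big(\frac{Lx_1}n\Big)^{1/2},\quad\eta=10^{-3}\Big(\frac{x_0}{nL}\Big)^{1/2},\quad d=\lceil31L\rceil,$$
and $\mathcal I=[x_0-\min(x_0/2,M),\ x_0+M]$. Then
$$L/n\le M\le x_1\le2L^2/s,\qquad\eta\le10^{-3}\min(x_0,M).$$
In particular, $\mathcal I$ and $x_1$ lie in $[1/(2s),1/2]$.

We claim that no real polynomial $Q$ of degree at most $d$ satisfies
$$\big|Q(x)-|x-x_0|\big|\le(\eta+|x-x_0|)/6\quad\text{on }\mathcal I .$$
Suppose one does. The polynomial $f(x)=\{Q(x)-Q(x_0)\}/(x-x_0)$ is then within $1/2$ of $\mathrm{sign}(x-x_0)$ at all points of $\mathcal I$ with $|x-x_0|\ge\eta$. For $|x-x_0|\le\eta$, the product of the distances from $x$ to the endpoints of $\mathcal I$ is at least $x_0L/(8n)$. Bernstein's inequality for algebraic polynomials gives, at these points,
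$$|f'(x)|\le d\,\|f\|_\infty\{8n/(x_0L)\}^{1/2}\le\|f\|_\infty/(8\eta),$$
where the norm is taken over $\mathcal I$. So $\|f\|_\infty\le3/2+\|f\|_\infty/8$, and $\|f\|_\infty<2$. Then $f(x_0+\eta)-f(x_0-\eta)\le1/2$, whereas this difference must be at least 1. The claim follows.

Apply the Hahn–Banach and Riesz theorems in the supremum norm with weight $(\eta+|x-x_0|)^{-1}$. They give a signed measure $\mu=\mu_+-\mu_-$ on $\mathcal I$ that annihilates all polynomials of degree at most $d$ and satisfies
$$\int(\eta+|x-x_0|)\,d|\mu|=\eta,\qquad\int|x-x_0|\,d\mu\ge\eta/6.\tag{9}$$
In particular $|\mu|(\mathcal I)\le1$ and $\mu_+(\mathcal I)=\mu_-(\mathcal I)$. Complete $\mu_\pm$ to probability measures $\nu_\pm$ by adding equal masses at $x_0$.

Let $\delta=10^{-4}$. Under either prior, the predictors are independently *active* with probability $w=\delta s/p$. An active predictor has $\alpha_{0j}=x_0$ and $\alpha_{1j}\sim\nu_\pm$. An inactive one has $\alpha_{0j}=\alpha_{1j}=x_1$. The larger frequency $x_1$ conceals the active predictors when $nx_0$ is small.

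**Third step.** We compare the data laws. Let $\ell_x$ be the density of $\mathrm{Bin}(n,x)$ with respect to $\mathrm{Bin}(n,x_1)$, and put $v=x_1(1-x_1)$. In the corresponding $L^2$ space,
$$\langle\ell_x,\ell_{x'}\rangle=\{1+(x-x_1)(x'-x_1)/v\}^n .$$
On $\mathcal I$ we have $|x-x_1|\le2M$, so $n(x-x_1)^2/v\le8L$. Hence $\|\ell_{x_0}\|^2\le e^{8L}$ and
$$\Big\|\int\ell_x\,d\mu\Big\|^2=\sum_{k>d}\binom nkv^{-k}\Big\{\int(x-x_1)^kd\mu\Big\}^2\le\sum_{k>d}\frac{(8L)^k}{k!}\le e^{8eL-d}.$$
Each mixture law for one predictor dominates $1-w\ge1/2$ times the inactive law. The chi-square divergence between the two mixtures is therefore at most
$$2w^2e^{8L+8eL-d}\le2w^2e^{-L}\le2\delta^2/p .$$
For all $p$ predictors it is at most $e^{2\delta^2}-1$. The total variation distance is thus below 0.1.

**Fourth step.** We separate the Bayes errors. Let $\mathcal A$ be the active set, and put
$$d_j=\alpha_{1j}-\alpha_{0j},\qquad Z_1=\sum_j|d_j|,\qquad Z_2=\sum_jd_j,\qquad m=\delta s\eta\le\delta .$$
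Inactive predictors do not affect $\|P_1-P_0\|_1$, so we omit them. Move the parameters linearly from $P_0$ to $P_1$. The derivative of the product law is a sum over $j\in\mathcal A$. Its $j$th term is the signed measure $(-d_j,d_j)$ on coordinate $j$, times the current law of the other coordinates. That law is within $2(|\mathcal A|/s+Z_1)$, in $L^1$, of the point mass at the origin. Replacing it by this point mass in every term gives a signed measure of norm $Z_1+|Z_2|$. Therefore
$$\big|\,\|P_1-P_0\|_1-Z_1-|Z_2|\,\big|\le4(|\mathcal A|/s+Z_1)Z_1.\tag{10}$$

By (9) and the matching of first moments,
$$E_\pm Z_1\le m,\qquad E_+Z_1-E_-Z_1\ge m/6,\qquad E_+Z_2=E_-Z_2 .$$
Both $Z_1$ and $Z_2$ have variance at most $mM$, and $M/m\lesssim L^2/s$. Also $|\mathcal A|$ is binomial with mean $\delta s$. For large $C_*$, Chebyshev's inequality gives the following with probability at least 0.9 under either prior: $|\mathcal A|\le2\delta s$, and $Z_1,Z_2$ are within $m/100$ of their means.

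On this event the right side of (10) is at most $32\delta m$. Hence $\|P_1-P_0\|_1$ is within $m/40$ of $m_\pm=E_\pm Z_1+|E_\pm Z_2|$. Set
$$R_*=\frac12-\frac14\Big(m_-+\frac m{40}\Big)\in[0.49,0.5].$$
With probability at least 0.9, we have $R\ge R_*$ under the minus prior and $R\le R_*-m/40$ under the plus prior. Since $m=10^{-7}\{s/(nL)\}^{1/2}\asymp r(s)$, the theorem follows. $\square$
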